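# The critical radius of acceleration for convex functions that are smooth only on a ball around the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function whose gradient is Lipschitz only on the ball of radius $\lambda R$ around the solution, where $R$ bounds the distance from the starting point to the solution. In the Euclidean norm, $\lambda=1$ suffices for the rate $N^{-2}$. We ask which $\lambda$ is needed in other norms, and answer this for every separable infinite-dimensional Banach space with a strongly convex prox-function. There is a critical value, given by a geometric formula. Above it the rate $N^{-2}$ is attainable, and below it the optimal rate is $N^{-1}$, even for randomized methods. In $\ell_p$, $1<p\le2$, the critical value is Franchetti's constant, which exceeds 1 unless $p=2$. For this norm we also give a primal-dual fast gradient method that does not use $R$ and stays in a ball of nearly critical radius.

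**Keywords:** fast gradient method, local smoothness, non-Euclidean prox-structure, lower bounds, centering operator, dual problem.

## 1. Introduction

Anikin, Gasnikov, Dvurechensky, Tyurin and Chernov [1] showed that the Euclidean fast gradient method (FGM) stays in the ball that is centered at the solution and passes through the starting point. The gradient therefore has to be Lipschitz only on this ball. This matters for dual problems, which are posed on unbounded sets and may have no global Lipschitz constant. Remark 3 of [1] notes that the result was available only for the Euclidean prox-structure.

We ask how large the ball must be, in a given norm, for *any* method to accelerate. The restriction in [1] turns out to be essential. For example, in $\ell_{3/2}$ acceleration is possible if and only if the radius is at least
$$\tfrac13\big(17+7\sqrt7\big)^{1/3}R=1.0957\ldots R .$$

Earlier accelerated methods for locally smooth problems [1–4] give sufficient conditions in the Euclidean norm. If one assumes only a quadratic upper bound at the solution, the optimal rate is $N^{-1}$ [5]. The classical lower bounds in general norms [6, 7] assume global regularity. I know of no previous determination of the necessary radius in a non-Euclidean norm.

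Section 2 finds the critical radius in a general norm. Section 3 computes it for block $p$-norms and shows that in $\ell_p$ acceleration holds at the critical radius itself. Section 4 applies this to problems with affine constraints.

## 2. The critical radius in a general norm

Let $X$ be a separable infinite-dimensional real Banach space, and let $B_r(c)$ denote a closed ball. We assume that $X$ has a *prox-function* $d$. This means that $d$ is the square of an equivalent norm, is 1-strongly convex with respect to $\|\cdot\|$, and satisfies $d\le\Theta\|\cdot\|^2$. In $\ell_p$, $1<p\le2$, one can take $d=\|\cdot\|^2/(2(p-1))$ [8]. The assumption implies that $X$ is reflexive and that $X^*$ also has an equivalent uniformly convex norm [9].

Let $f$ be convex and continuous on $X$, with minimum value $f_*$ and a minimizer $x_*$ such that $\|x_*\|\le R$. Suppose that $f$ is differentiable on $B_{\lambda R}(x_*)$ and
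$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad x,y\in B_{\lambda R}(x_*).\tag{1}$$

A method knows $\lambda,L,R$, may be randomized, and may query any points. A query at $x$ returns the linearization $l_x=f(x)+\langle g,\cdot-x\rangle$, where $g\in\partial f(x)$ is selected by a fixed rule depending only on $\partial f(x)$. Denote by $\mathcal E_X(N,\lambda)$ the minimax value of
$$\mathbb E\big[\min_{k\le N}f(x^k)-f_*\big]\big/(LR^2).$$
By scaling, we take $R=1$ in this section.

For a random vector $V$ with finitely many values, put
$$\omega(V)=\sup_{\|u\|_*\le1}\mathbb E|\langle u,V-\mathbb EV\rangle| .$$
Define
$$\Lambda(X)=\lim_{\eta\downarrow0}\ \sup\big\{\mathbb E\|V-\mathbb EV\|:\ \|V\|\le1,\ \omega(V)\le\eta\big\}.\tag{2}$$
So $\Lambda(X)$ measures how far a random point of the unit ball can be from its mean when every linear measurement of it is nearly deterministic.

Clearly $\Lambda(X)\le2$. Also $\Lambda(X)\ge1$: take $V$ uniform on $\pm e_1,\dots,\pm e_n$, where the $e_j$ form a normalized basis of an almost Euclidean subspace given by Dvoretzky's theorem [10]. We write $\Lambda=\Lambda(X)$.

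For any event $I$ of positive probability and any $\|u\|_*\le1$,
$$\mathbb E\big[|\langle u,V-\mathbb EV\rangle|\,\big|\,I\big]\le\frac{\omega(V)}{\mathbb P(I)},\qquad \big\|\mathbb E[V|I]-\mathbb EV\big\|\le\frac{\omega(V)}{\mathbb P(I)}.\tag{3}$$

**A regularity property.** Both estimates below use the following fact, which holds in $X$ and in $X^*$.

*For each $\eta\in(0,1)$ there is $\pi(\eta)>0$ such that every finitely valued $V$ with $\|V\|\le1$ satisfies $\omega\le\eta$ after conditioning on some event of probability at least $\pi(\eta)$.*

The proof is an energy-increment argument. Let $\phi$ be the square of an equivalent uniformly convex norm, scaled so that $\phi\le1$ on the unit ball. There is $\nu>0$ such that, for $a,b$ in this ball with $\|a-b\|\ge\eta$,
$$\phi(ta+(1-t)b)\le t\phi(a)+(1-t)\phi(b)-\nu\min\{t,1-t\},\qquad t\in[0,1].$$
If $\omega(V)>\eta$, take a unit functional $u$ witnessing this and split the probability space by the sign of $\langle u,V-\mathbb EV\rangle$. Let the two parts have probabilities $t,1-t$ and conditional means $a,b$. Then
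$$\eta<2t(1-t)\langle u,a-b\rangle ,$$
so $\min\{t,1-t\}>\eta/4$ and $\|a-b\|>2\eta$. On one of the parts, the value of $\phi$ at the mean increases by at least $\nu\eta/4$. Condition on that part and repeat. There are at most $4/(\nu\eta)$ repetitions, so $\pi(\eta)=(\eta/4)^{4/(\nu\eta)}$ works.

**One step of FGM.** We recall the standard step [11, 12]. Suppose that $\psi$ attains its minimum over a closed convex set $Q$ at $z$, and that $y\in Q$, $A\ge0$ satisfy
$$Af(y)\le\psi(z),\qquad \psi\ge\psi(z)+\tfrac\mu2\|\cdot-z\|^2\ \text{ on }Q.$$
For $\alpha>0$ with $L\alpha^2\le\mu(A+\alpha)$, put
$$x=\frac{Ay+\alpha z}{A+\alpha},\quad \psi^+=\psi+\alpha l_x,\quad z^+=\arg\min_Q\psi^+,\quad y^+=\frac{Ay+\alpha z^+}{A+\alpha}.\tag{4}$$
If $\nabla f$ is $L$-Lipschitz on $[x,y^+]$, then
$$\begin{aligned}\psi^+(z^+)&\ge Al_x(y)+\alpha l_x(z^+)+\tfrac\mu2\|z^+-z\|^2\\&\ge(A+\alpha)\big(l_x(y^+)+\tfrac L2\|y^+-x\|^2\big)\ge(A+\alpha)f(y^+).\end{aligned}\tag{5}$$

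**Acceleration for $\lambda>\Lambda$.** Put $\delta=(\lambda-\Lambda)/3$.

A *probe at $c$* consists of $m$ steps (4) on $Q=B_\delta(c)$. It starts from $\psi=d(\cdot-c)$, $A=0$, $y=c$, and uses $\mu=1$ and $\alpha_k=k/(2L)$. Let $y$ be the final point, let $l$ be the $\alpha$-weighted average of the linearizations, and let $g=\nabla l$. We evaluate $f(y)$ and test whether
$$f(y)\le l(c)-\delta\|g\|_*+\varepsilon,\qquad \varepsilon=4\Theta\delta^2L/m^2 .\tag{6}$$
By (5), the test passes whenever $Q\subset B_\lambda(x_*)$. Define
$$C(c)=\begin{cases}\{x:\langle g,c-x\rangle>\delta\|g\|_*\}&\text{if the test passes},\\ \{x:\|x-c\|>\lambda-\delta\}&\text{if it fails}.\end{cases}$$
Then *either $f(y)\le f_*+\varepsilon$ or $x_*\in C(c)$*. For a failed test we have just seen this. For a passed test it follows from (6) and $f_*\ge l(c)-\langle g,c-x_*\rangle$.

The method works in rounds. In round $t$ it chooses a point $c_t\in B_1(0)$ belonging to all the sets $C(\cdot)$ obtained so far, and it stops if no such point exists. It then probes the average of $(c_i)_{i\in I}$ for every $I\subset\{1,\dots,t\}$ containing $t$. When the method stops, $x_*$ has been excluded by some set $C(c)$, so an $\varepsilon$-solution has been found.

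It remains to bound the number of rounds. By (2), choose $0<\eta<\min\{1,\delta/5\}$ such that
$$\|V\|\le1,\ \ \omega(V)\le4\eta\quad\Longrightarrow\quad\mathbb E\|V-\mathbb EV\|\le\Lambda+\delta .\tag{7}$$
Let $M=\lceil2/\pi(\eta)\rceil$, and suppose that $c_1,\dots,c_M$ have been chosen. The regularity property gives a set $I$ of at least two indices such that the uniform distribution on $(c_i)_{i\in I}$ has $\omega\le\eta$.

Split $I$ into its first $\lfloor|I|/2\rfloor$ elements $I'$ and the remainder $I''$. Let $c'$ and $c''$ be the corresponding averages. By (3), $\|c'-c''\|\le5\eta<\delta$, and the uniform distribution on $(c_i)_{i\in I''}$ has $\omega\le4\eta$. The point $c'$ was probed before any $c_i$ with $i\in I''$ was chosen, so all these $c_i$ lie in $C(c')$.

- If the test at $c'$ passed, averaging gives $\langle g,c'-c''\rangle>\delta\|g\|_*$. This contradicts $\|c'-c''\|<\delta$.
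- If it failed, then $\|c_i-c''\|>\lambda-2\delta=\Lambda+\delta$ for all $i\in I''$. This contradicts (7).

Thus there are fewer than $2^M$ probes, each costing $m+1$ queries, and $M$ does not depend on $m$ or $f$. Hence $\mathcal E_X(N,\lambda)=O(N^{-2})$.

**The rate $N^{-1}$ for every $\lambda>0$.** Dual averaging with normalized subgradients [13] gives, for some $k\le N$,
$$\langle g_k,x^k-x_*\rangle\le r\|g_k\|_*,\qquad r=\sqrt{2\Theta/N}.$$
Some $x'\in B_r(x_*)$ therefore satisfies $\langle g_k,x'-x^k\rangle\ge0$. If $r\le\lambda$, then
$$f(x^k)\le f(x')\le f_*+Lr^2/2=f_*+\Theta L/N .$$
This argument is due to Nesterov [14, §3.2].

**The lower bound for $\lambda<\Lambda$.** We construct a function that is nonsmooth wherever the method can make progress, and is smoothed along a direction that the method cannot find. Put
$$\gamma=\frac{\Lambda-\lambda}{11},\qquad \xi=\frac{\gamma}{2\sqrt N},\qquad \zeta=\frac{\xi}{32N}.$$
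A small $\eta>0$ and a large integer $M$ will be chosen at the end.

*The hidden direction.* Choose $V_0$ with
$$\|V_0\|\le1,\qquad\omega(V_0)\le\eta\pi(\eta)\gamma/2,\qquad\mathbb E\|V_0-\mathbb EV_0\|\ge\Lambda-\gamma .$$
The event $\|V_0-\mathbb EV_0\|\ge\Lambda-2\gamma$ has probability at least $\gamma/2$. Put $V=(1-\gamma)V_0$ and $v=(1-\gamma)\mathbb EV_0$, and condition on this event. Let $U$ be a unit functional norming $V-v$. Condition once more, applying the regularity property to $U$ in $X^*$. For the resulting distribution, with $\bar u=\mathbb EU$, we have by (3)
$$\begin{gathered}\|V\|\le1-\gamma,\qquad\langle U,V-v\rangle\ge\lambda+7\gamma,\\ \mathbb E|\langle\bar u,V-v\rangle|\le\eta,\qquad \mathbb E|\langle U-\bar u,x\rangle|\le\eta\|x\|\quad(x\in X).\end{gathered}\tag{8}$$

*The nonsmooth directions.* Dvoretzky's theorem in $X^*$ gives functionals $e_{ij}$, $i\le N$, $j\le M$, such that
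$$\tfrac12\|a\|_2\le\Big\|\sum a_{ij}e_{ij}\Big\|_*\le\|a\|_2\quad\text{for all }a.$$
In particular, $\sum\langle e_{ij},x\rangle^2\le\|x\|^2$. Choose $j_1,\dots,j_N$ uniformly, independently of each other and of $(V,U)$, and put $r_i=e_{ij_i}$. By the Hahn–Banach theorem and reflexivity, there is $w$ with $\|w\|\le\gamma$ and $\langle r_i,w\rangle=\xi$ for all $i$. Put $x_*=V+w$, so that $\|x_*\|\le1$.

*The function.* Fix an injective operator $S:X\to\ell_2$ of norm at most 1. Define
$$\begin{aligned}h_0(x)&=\tfrac{\xi}{20}\Big(\sqrt{1+\|S(x-x_*)\|_2^2}-1\Big),\\ h_i(x)&=\tfrac\xi2-3i\zeta-\langle r_i,x\rangle\qquad(1\le i\le N),\\ h_{N+1}(x)&=\tfrac8\gamma\big(\langle\bar u,x-v\rangle-3\gamma\big),\\ s(x)&=\tfrac\xi{16}\big(\langle U,x-v\rangle-5\gamma\big).\end{aligned}$$
With $\theta$ ranging over the unit simplex of $\mathbb R^{N+2}$, set
$$\begin{aligned}F(x)&=\max_\theta\Big\{\sum_i\theta_ih_i(x)+\tfrac12s(x)_+\big(1-\|\theta\|_2^2\big)\Big\},\\ f(x)&=\max\Big\{F(x),\ \tfrac{50}\gamma(\|x\|-3)\Big\}.\end{aligned}$$
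Both functions are convex. We have $F\ge\max_ih_i\ge0$, and $F=\max_ih_i$ wherever $s\le0$. Since $\frac12(1-\|\theta\|_2^2)\le1-\theta_j$ for every $j$,
$$h_j(x)\ge h_i(x)+s(x)_+\ \text{ for all }i\ne j\quad\Longrightarrow\quad F(x)=h_j(x).\tag{9}$$
Also $F(x)\le\frac9\gamma(1+\|x\|)$. Hence the second term in $f$ strictly dominates when $\|x\|\ge4$.

*The minimizer.* Call the random choice *admissible* if $|\langle\bar u,V-v\rangle|\le\gamma$ and $|\langle r_i,V\rangle|\le\xi/4$ for all $i$. In that case $h_i(x_*)\le-\xi/4$ for $1\le i\le N+1$, and $s(x_*)\le\xi/8$. By (9), $f(x_*)=0$. Elsewhere $f\ge h_0>0$, so $x_*$ is the unique minimizer.

*Smoothness.* On $B_\lambda(x_*)$ we have $\|x\|<3$, so $f=F$ near each point of this ball. By (8), $\langle U,x-v\rangle\ge6\gamma$ there, and hence $s(x)\ge s_0:=\gamma\xi/16$. The maximizer $\theta(x)$ is then unique, and
$$\nabla F=\sum_i\theta_i\nabla h_i+\tfrac12(1-\|\theta\|_2^2)\nabla s .$$
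Adding the optimality inequalities for $\theta(x)$ and $\theta(x')$ gives
$$s_0\|\theta(x)-\theta(x')\|_2\le\|h(x)-h(x')\|_2+|s(x)-s(x')|\le\tfrac{11}\gamma\|x-x'\| .$$
For fixed $x$, the expression for $\nabla F$ is $(11/\gamma)$-Lipschitz in $\theta$. For fixed $\theta$, it is 1-Lipschitz in $x$. So (1) holds with constant
$$\frac{121}{\gamma^2s_0}+1\le L_0:=\frac{2000}{\gamma^3\xi}.$$

*What the method sees.* Let
$$f_k=\max\big\{h_1,\dots,h_k,\ h_{N+1},\ \tfrac{50}\gamma(\|\cdot\|-3)\big\}.$$
Its only dependence on the random choice is through $j_1,\dots,j_k$. Call $x$ *good at step $k$* if $\|x\|>4$, or if
$$|\langle U-\bar u,x-v\rangle|<\gamma\quad\text{and}\quad|\langle r_i,x\rangle|\le\zeta\ \ (k\le i\le N).$$
At such a point, $f=f_k$ in a neighborhood of $x$, and $f(x)\ge3\xi/8$. There are three cases.

- If $\|x\|>4$, both functions equal their last term near $x$.
- If $\|x\|\le4$ and $\langle\bar u,x-v\rangle>4\gamma$, then $h_{N+1}(x)>8$. All other $h_i(x)$ are at most 5, and $s(x)\le1$. By (9), $F=h_{N+1}$ near $x$.
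- If $\|x\|\le4$ and $\langle\bar u,x-v\rangle\le4\gamma$, then $s(x)<0$, so $F=\max_ih_i$ near $x$. Moreover,
$$h_k(x)\ge\xi/2-(3k+1)\zeta\ge3\xi/8>\xi/4\ge h_0(x),$$
and $h_i(x)\le h_k(x)-\zeta$ for $k<i\le N$.

Run the method with its $k$th query answered according to $f_k$. That query then depends only on the random seed and on $j_1,\dots,j_{k-1}$. By (8), the bound $\sum\langle e_{ij},x\rangle^2\le\|x\|^2$ and Markov's inequality, the probability that the choice is inadmissible or some query is not good is at most
$$\frac{(5N+1)\eta}{\gamma}+\frac{16N^2}{M\zeta^2}+\frac{16N}{M\xi^2}.$$
Choose $\eta$ and $M$ so that this is at most $1/2$. On the complementary event, induction shows that this run coincides with the run on $f$. Some admissible $f$ therefore has expected error at least $3\xi/16$. Dividing by $L_0$ gives $\mathcal E_X(N,\lambda)\ge 3\gamma^5/(128000N)$.

We have proved the following.

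**Theorem 1.** *Let $X$ be a separable infinite-dimensional Banach space with a prox-function, and let $\Lambda(X)\in[1,2]$ be given by (2).*

*(a) If $\lambda>\Lambda(X)$, a deterministic method gives $\mathcal E_X(N,\lambda)\le C(X,\lambda)/N^2$.*

*(b) If $0<\lambda<\Lambda(X)$ and $N\ge2\Theta/\lambda^2$, then*
$$\frac{c\,(\Lambda(X)-\lambda)^5}{N}\le\mathcal E_X(N,\lambda)\le\frac{\Theta}{N},$$
*where $c>0$ is an absolute constant. The lower bound holds for randomized methods and for functions with a unique minimizer.*

**Remark 1.** The pieces $h_1,\dots,h_N$ are those of Nemirovski and Yudin [6]. Smoothing such maxima is a standard source of lower bounds [7]. The new element is that the smoothing parameter is itself a hidden affine function. The hard family is finite and can be restricted to the span of its minimizers, so the lower bound also holds in large finite dimension.

**Remark 2.** For deterministic methods the order $N^{-2}$ in (a) is optimal. To see this, compose the Euclidean hard functions [6] with the map $x\mapsto(\langle e_{ij},x\rangle)$. The constant $C(X,\lambda)$ obtained above is very large, and the choice of $c_t$ need not be efficiently computable. I do not claim that the exponent 5 is sharp, and I do not settle the case $\lambda=\Lambda(X)$ for general $X$.

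## 3. The critical radius of block $p$-norms

Let $1<p\le2$ and $1/p+1/q=1$. Let $E\ne\{0\}$ be a finite-dimensional normed space, and let $X=\ell_p(E)$, with norm $(\sum_i\|x_i\|_E^p)^{1/p}$. This space is isomorphic to $\ell_p$, so it has a prox-function. Define the norm of the centering operator by
$$\Gamma_p(E)=\sup\big\{(\mathbb E\|Z-\mathbb EZ\|_E^p)^{1/p}:\ \mathbb E\|Z\|_E^p\le1\big\},$$
where $Z$ takes finitely many values in $E$.

**Evaluation of (2).** Applying this definition in each block gives $\mathbb E\|V-\mathbb EV\|^p\le\Gamma_p(E)^p\,\mathbb E\|V\|^p$. Hence $\Lambda(X)\le\Gamma_p(E)$.

Conversely, let $\mathbb E\|Z\|_E^p<1$. Take independent copies $Z_i$ of $Z$ and put $V=n^{-1/p}(Z_1,\dots,Z_n,0,\dots)$. For $\|u\|_*\le1$, independence and Hölder's inequality give
$$\mathbb E|\langle u,V-\mathbb EV\rangle|\le n^{-1/p}\Big(\sum_{i\le n}\|u_i\|_{E^*}^2\Big)^{1/2}\max\|Z\|_E\le n^{-1/2}\max\|Z\|_E .$$
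By the law of large numbers, $\mathbb P(\|V\|\le1)\to1$ and $\|V-\mathbb EV\|^p\to\mathbb E\|Z-\mathbb EZ\|_E^p$ in probability. Condition on $\|V\|\le1$ and use (3). This gives $\Lambda(X)\ge\Gamma_p(E)$.

For $E=\mathbb R$ the constant was computed by Franchetti [15]; see also Móri [16] and the account in [17]. The best constant in $\|Z-\mathbb EZ\|_{L_p}\le\Lambda_p\|Z\|_{L_p}$, over all probability spaces, is attained on two-valued variables and equals
$$\Lambda_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.\tag{10}$$

If $p=2$ and $E$ is Euclidean, then $\Gamma_p(E)=1$. For the converse we use an argument of a classical kind [18]. Suppose $\Gamma_p(E)=1$, put $\phi=\|\cdot\|_E^p$, and take $Z$ uniform on $x,y,-x-y$. Then $c=0$ minimizes $\mathbb E\phi(Z+c)$. Consequently,
$$\nabla\phi(x+y)=\nabla\phi(x)+\nabla\phi(y)\quad\text{for almost all }(x,y).$$
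The distributional Hessian of $\phi$ is thus translation invariant, so $\phi$ is a polynomial of degree at most two. This forces $p=2$ and a Euclidean norm.

**The critical radius itself in $\ell_p$.** Put $\sigma=p-1$, $J=\nabla\frac12\|\cdot\|^2$, and
$$T=\{z:\langle Jz,x_*-z\rangle\ge0\}.$$
We claim that
$$T\subset B_R(0)\cap B_{\Lambda_pR}(x_*).\tag{11}$$
This is clear for $z=0$. Otherwise put $w=z/\|z\|$ and $t=\langle Jw,x_*\rangle$. Then $\|z\|\le t\le R$, so $z\in[0,tw]$. Give index $i$ probability $|w_i|^p$, and let $Z(i)=(x_*)_i/w_i$. Then $\mathbb EZ=t$. The centering inequality on the support of $w$, together with $\Lambda_p\ge1$ off the support, gives $\|x_*-tw\|\le\Lambda_p\|x_*\|$. Convexity of the ball proves (11).

Assume (1) with $\lambda=\Lambda_p$, and put $H=LR^2/\sigma$. Fix a level $a$. Starting from $y^0=z^0=0$, with $\tau_k=2/(k+2)$, run the accelerated level iteration of [19, 3]:
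$$\begin{aligned}x^{k+1}&=(1-\tau_k)y^k+\tau_kz^k,\\ z^{k+1}&=\arg\min\big\{\|z\|:\ \langle Jz^k,z-z^k\rangle\ge0,\ l_{x^{k+1}}(z)\le a\big\},\\ y^{k+1}&=(1-\tau_k)y^k+\tau_kz^{k+1}.\end{aligned}$$
Abandon the run if the constraints are inconsistent.

Suppose $a\ge f_*$. If $z^k\in T$, then $x_*$ satisfies both constraints, and optimality gives $z^{k+1}\in T$. By (11), the whole run lies in $B_{\Lambda_pR}(x_*)$. Strong convexity and the first constraint give
$$\|z^{k+1}\|^2\ge\|z^k\|^2+\sigma\|z^{k+1}-z^k\|^2 ,$$
so $\sum_k\|z^{k+1}-z^k\|^2\le R^2/\sigma$. Smoothness and the second constraint give
$$f(y^{k+1})-a\le(1-\tau_k)(f(y^k)-a)+\tfrac L2\tau_k^2\|z^{k+1}-z^k\|^2 .$$
Multiplying by $(k+1)(k+2)$ and summing, we obtain $f(y^m)\le a+2H/m^2$.

The value $f_*$ is not needed. Let $\Delta_j=\frac H2(3/4)^j$, and let $b_j$ be the best value found before stage $j$, with $b_0=f(0)\le f_*+\Delta_0$. At stage $j$, make a fresh run from $0$ with
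$$a=b_j-\Delta_j/2,\qquad m=\lceil4(4/3)^{j/2}\rceil,$$
and evaluate $f(y^m)$. If $a<f_*$, then $b_j-f_*<\Delta_j/2$ already. Otherwise $b_{j+1}\le b_j-\Delta_j/4$. By induction, $b_j-f_*\le\Delta_j$, and reaching stage $j$ takes $O((4/3)^{j/2})$ queries.

We summarize the section.

**Theorem 2.** *For $1<p\le2$ and finite-dimensional $E\neq\{0\}$, the critical radius of $\ell_p(E)$ is $\Gamma_p(E)$. It equals 1 if and only if $p=2$ and $E$ is Euclidean.*

*In $\ell_p$, the rate $O(N^{-2})$ is attainable if and only if $\lambda\ge\Lambda_p$, where $\Lambda_p$ is given by (10). For these $\lambda$, with an absolute constant $C$,*
$$\mathcal E_{\ell_p}(N,\lambda)\le\frac{C}{(p-1)N^2}.$$

**Remark 3.** Taking $\lambda=1$, we see that Theorem 1 of [1] has no analogue in any non-Euclidean space $\ell_p(E)$, whatever method is used. Explicit values are $\Lambda_{3/2}=1.0957\ldots$ and $\Lambda_{4/3}=(1+2/\sqrt3)^{1/4}=1.2115\ldots$, and $\Lambda_p\to2$ as $p\to1$ [15, 17].

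**Remark 4.** The critical radius is not preserved by passing to an equivalent norm. The space $\ell_2(\ell_1^k)$ is isomorphic to a Hilbert space, but taking $Z$ uniform on the basis of $\ell_1^k$ gives $\Lambda\ge2-2/k$. In contrast, a single non-Euclidean block is harmless. We have $\Lambda(E\oplus_2\ell_2)=1$, because a small $\omega(V)$ forces the $E$-component of $V$ to concentrate in norm.

**Remark 5.** For $p=2$, the set $T$ is the ball with diameter $[0,x_*]$. Its role in nonaccelerated level methods is known [20]. The geometry behind (11) goes back to the study of the radial constant in [15].

## 4. Application to minimization under affine constraints

Consider a finite-dimensional convex problem and its dual:
$$g(u)\to\min_{u\in Q,\ \mathcal Au=b},\qquad\quad f(x)=\max_{u\in Q}\{\langle x,b-\mathcal Au\rangle-g(u)\}\to\min_x .\tag{12}$$
Assume that the maximum is attained at $u(x)$ and that $f$ has a minimizer $x_*$. We measure the multipliers $x$ in the $p$-norm and put $R=\|x_*\|$. As in [1], we want a method that does not use $R$, keeps all its points near $x_*$, and recovers a primal solution.

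Fix $\kappa\ge2$, and assume (1) with some
$$\lambda>\lambda_0:=\Lambda_p+\frac1{\kappa-1}.$$
We use the steps (4) on the whole space, starting from $\psi_0=\|\cdot\|^\kappa/\kappa$, $A_0=0$ and $y^0=z^0=0$. The function $\psi_0$ is a convex increasing function of $\frac12\|\cdot\|^2$. Hence
$$\psi_0(z')\ge\psi_0(z)+\langle\nabla\psi_0(z),z'-z\rangle+\tfrac\sigma2\|z\|^{\kappa-2}\|z'-z\|^2 .$$
Accordingly, we choose the weights by
$$\alpha_1=\Big(\frac2{\kappa L}\Big)^{\kappa-1}\|\nabla f(0)\|_q^{\kappa-2},\qquad L\alpha_{k+1}^2=\sigma\|z^k\|^{\kappa-2}A_{k+1}\quad(k\ge1),\tag{13}$$
where $A_k=\sum_{i\le k}\alpha_i$. Put
$$\bar u^k=\frac1{A_k}\sum_{i\le k}\alpha_iu(x^i),\qquad G_k=b-\mathcal A\bar u^k,\qquad \bar l_k=\frac1{A_k}\sum_{i\le k}\alpha_il_{x^i}.$$
Then $\nabla\bar l_k=G_k$ and $\nabla\psi_0(z^k)=-A_kG_k$. We stop if $\nabla f(0)=0$ or $G_k=0$.

**Localization.** We show by induction that
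$$A_kf(y^k)\le\psi_k(z^k),\qquad z^k\in\tfrac{\kappa}{\kappa-1}T\subset B_{\lambda_0R}(x_*).\tag{14}$$
The last inclusion follows from (11). The inequality in (14) implies the membership, because
$$\|z^k\|^{\kappa-2}\langle Jz^k,x_*-z^k\rangle=A_k\big(\bar l_k(z^k)-\bar l_k(x_*)\big)\ge A_k(f(y^k)-f_*)-\frac{\|z^k\|^\kappa}{\kappa}\ge-\frac{\|z^k\|^\kappa}\kappa .$$

For the induction step, let $z(\alpha)$ be the point produced by (4) with weight $\alpha\in(0,\alpha_{k+1}]$. This is a continuous curve issuing from $z^k$. Whenever $z(\alpha)\in B_{\lambda R}(x_*)$, the inequality in (14) holds for the step with that weight. For $k\ge1$ this is (5). For $k=0$, (13) gives $\|z(\alpha)\|\le2\|\nabla f(0)\|_q/(\kappa L)$, so
$$\psi_0(z(\alpha))=\frac{\alpha}{\kappa}\|\nabla f(0)\|_q\,\|z(\alpha)\|\ge\frac{\alpha L}2\|z(\alpha)\|^2 ,$$
which gives the same conclusion.

The curve therefore never enters the shell $B_{\lambda R}(x_*)\setminus B_{\lambda_0R}(x_*)$. By continuity it stays in the smaller ball, and (14) follows. The points $x^k,y^k$ are convex combinations of the $z^i$, so they lie in that ball too.

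**Rate.** Suppose $\nu=\min_{k\le N}\|G_k\|_q>0$, and put $s_k=(\nu A_k)^{1/(\kappa-1)}$. Since $A_k\|G_k\|_q=\|z^k\|^{\kappa-1}$,
$$s_k\le\|z^k\|\le2R,\qquad s_1\ge\frac{2\nu}{\kappa L}.$$
Let $\tau=\alpha_{k+1}/A_{k+1}$ and $\beta=\sigma\nu/(Ls_k)\le\kappa/2$. By (13), $\tau^2\ge\beta(1-\tau)$. Hence $\tau\ge\sqrt\beta/(1+\sqrt\beta)\ge\sqrt{\beta/(2\kappa)}$, and
$$\sqrt{s_{k+1}}=\sqrt{s_k}\,(1-\tau)^{-1/(2\kappa-2)}\ge\sqrt{s_k}\Big(1+\frac\tau{2\kappa}\Big)\ge\sqrt{s_k}+\sqrt{\frac{\sigma\nu}{8\kappa^3L}} .$$
The initial value $\sqrt{s_1}$ is at least the last square root. Summing and using $s_N\le2R$, we get
$$\nu\le\frac{16\kappa^3LR}{\sigma N^2}.$$

**Recovery of the primal solution.** Since $\nabla f(x_*)=0$, the point $u(x_*)$ is feasible and the optimal primal value is $g_*=-f_*$. By (14) and convexity of $g$,
$$f_*\le f(y^k)\le\bar l_k(0)\le-g(\bar u^k).$$
The definition of $f(x_*)$ gives $-g(\bar u^k)\le f_*+R\|G_k\|_q$. This proves the following.

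**Theorem 3.** *Let $1<p\le2$ and $\kappa\ge2$. Suppose that the dual function in (12) satisfies (1) in the $p$-norm, with $R=\|x_*\|_p$ and some $\lambda>\Lambda_p+1/(\kappa-1)$. Then all points of the method (4), (13) lie within distance $(\Lambda_p+1/(\kappa-1))R$ of $x_*$. The stopping criterion $\|\mathcal A\bar u^k-b\|_q\le\varepsilon$ is met within*
$$\left\lceil4\sqrt{\frac{\kappa^3LR}{(p-1)\varepsilon}}\ \right\rceil$$
*iterations. At that moment,*
$$0\le g_*-g(\bar u^k)\le R\varepsilon,\qquad f(y^k)-f_*\le R\varepsilon .$$

**Remark 6.** Neither the method nor its stopping criterion uses $R$. Theorem 3 thus extends Theorems 1 and 2 of [1] to $p$-norms on the multipliers, for every $\lambda>\Lambda_p$. The constant $\Lambda_p$ cannot be lowered for methods that use only the dual oracle. Indeed, every finite convex function on $\mathbb R^n$ has the form (12), with $g=f^*$, $\mathcal A=-I$ and $b=0$, so the lower bound of Theorem 1 applies.
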